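# Compiling LoRA into Latent Task Embeddings: The Width Cost of Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent Task Embedding (LatTE) adapts a frozen Transformer by widening it, so that each projection remains one matrix multiplication. We ask how many auxiliary dimensions it needs to reproduce an already trained rank-$r$ LoRA adapter. We study bias-free pre-RMSNorm Transformers with $L$ layers, real-valued inputs in $\mathbb R^d$, and an affine input expansion. For adapters on the matrices that *read* the residual stream, width $O(r\min\{L,\log(1/\varepsilon)\})$ gives error $\varepsilon$, under a stability assumption with fixed constants. For ReLU gates, large $d$ and $\varepsilon\ll r^{-2}$, this order is optimal in the worst case. Adapters on the matrices that *write* to the stream behave differently. With ReLU or Swish gates, a single rank-one update can require width $\Omega(d)$ at constant error. Allowing minus signs on auxiliary coordinates in the RMSNorm statistic removes this obstruction, and every LoRA then compiles exactly at width $9rL$. For generic SwiGLU models with gate adapters and $d_{\rm ff}\ge d\ge9r$, exact compilation without such signs requires width $\Omega(\min\{rL,d\})$.

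## 1 Introduction

LoRA (Hu et al., 2022) adds a low-rank branch to each frozen matrix. When a model serves several tasks, these branches stay unmerged and slow down inference. LatTE (Lee et al., 2026) avoids them by appending auxiliary coordinates to the representation and trainable rows and columns to the weights. In experiments, the two methods reach similar accuracy.

The theory behind this similarity covers linear networks and a single attention matrix. The attention result assumes that the auxiliary state is a suitable linear transform of the current hidden state. In a deep model, every layer needs a different transform, and the network must compute it before that layer begins.

This suggests a question: *how wide must a LatTE be to run a given LoRA adapter?* The answer is governed by normalization. A sublayer reads the stream after dividing by its norm, but writes to the stream without that division. Even copying a number into an auxiliary coordinate therefore has an input-dependent gain. Moreover, auxiliary coordinates can only increase the norm, whereas an adapter may decrease it.

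We make three contributions:

1. We give a training-free compiler for stable adapters on the query, key, value, gate and up projections. Its width is logarithmic in the accuracy, and it leaves the KV cache unchanged. For ReLU gates, we prove a matching worst-case lower bound against arbitrary LatTE weights.
2. We show that a rank-one adapter on a down projection can force width $\Omega(d)$, and that a signed normalizer reduces the width for the same adapter to 18.
3. We show that the linear dependence on depth in exact compilation is necessary for almost every SwiGLU model with gate adapters, until the width reaches a constant fraction of $d$.

## 2 Related Works

**Expressivity of Adapters.** Zeng and Lee (2024) bound the rank that LoRA needs to represent a target model. Lee et al. (2026) adapt their linear analysis to LatTE and prove the conditional attention result above. zFLoRA (Gowda et al., 2025) also carries auxiliary coordinates through normalization layers. For the full nonlinear architecture, both of these papers compare with LoRA empirically. Our bounds concern the input–output map of the whole Transformer.

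**Network Expansion and Normalization.** Function-preserving widening goes back to Net2Net (Chen et al., 2015). The closest construction is that of Sah (2026), who grafts arithmetic circuits onto widened language models. That work keeps auxiliary values small to limit norm drift, and cancels the RMSNorm scale with Swish units on a logarithmic grid. We use both devices. It also proves a single-layer impossibility result for unbounded scale ranges. Our approximation lower bounds hold at bounded scale, and allow all layers to cooperate.

**Control and Identifiability.** Our compiler combines retiming (Leiserson and Saxe, 1991) with the error feedback of a state observer (Luenberger, 1964). That an unpredictable actuation gain limits the rate of error correction is the theme of control capacity (Ranade and Sahai, 2017). Theorem 3 turns this effect into a width bound. Theorem 5 compares complex poles, following Fefferman (1994) and Vlačić and Bölcskei (2020). Konda (2026) proves identifiability for LLaMA-style decoders, including against models with extra heads and neurons. Our concern is the number of extra residual coordinates.

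## 3 Our Method

**Base model.** Each of the $L$ layers applies

$$
\begin{aligned}
X&\leftarrow X+W_O\,\mathrm{Attn}(W_Q\hat X,W_K\hat X,W_V\hat X),\\
X&\leftarrow X+W_{\rm down}\big(\phi(W_{\rm gate}\hat X)\odot W_{\rm up}\hat X\big).
\end{aligned}
$$

Attn is multi-head softmax attention, with or without causal masking and RoPE. The feed-forward network (FFN) has $d_{\rm ff}$ units, and $\phi$ is ReLU or Swish, $z/(1+e^{-z})$. Each token $x\in\mathbb R^d$ is normalized as

$$\hat x=x/\rho(x),\qquad \rho(x)^2=1+\|x\|^2 .$$

This is RMSNorm after rescaling the stream and absorbing its nonzero gains into the weights. The output is the final stream.

LoRA replaces $W$ by $W+UV$, where $V$ has $r$ rows. We call $W_O,W_{\rm down}$ the *write* matrices and the other five the *read* matrices.

**LatTE.** A LatTE of width $m$ adds at most $m$ coordinates to the stream, to each attention module and to each FFN. Every frozen matrix becomes

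$$\mathbf W=\begin{bmatrix}W&B\\A&C\end{bmatrix},$$

with $A,B,C$ arbitrary. The expansion and compression functions are

$$f_{\rm in}(x)=[x;Px+c],\qquad f_{\rm out}([x;\bar x])=x+E\bar x .$$

Lee et al. use $P=0$ by default. Our constructions use $P\neq0$, which for token inputs can be stored in the embedding table. Our lower bounds allow every $P$.

All coordinates of $\mathbf x=[x;\bar x]$ are divided by $\rho$, where

$$\rho^2=1+\|x\|^2+\textstyle\sum_i\omega_i\bar x_i^2. \tag{1}$$

The normalizer is *ordinary* if $\omega\ge0$. This covers both including the auxiliary coordinates in the statistic ($\omega=1$) and leaving them out ($\omega=0$). A *signed* normalizer allows $\omega_i\in\{-1,0,1\}$, provided (1) stays positive on the inputs considered.

The *error* on an input set $\mathcal X$ is the largest Euclidean distance between corresponding output tokens of the LatTE and the LoRA model.

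### 3.1 Application to the read matrices

Stack the five factors $V$ of layer $l$ into $V_l\in\mathbb R^{5r\times d}$, scaled to have rows of norm at most one. If an auxiliary slot holds $y=V_lx$, the blocks $B$ can supply the LoRA terms. The blocks $A$ of the write matrices keep $y$ current as $x$ changes. One slot per layer therefore suffices.

To reuse a slot, we move it toward its next target by repeated corrections $y\leftarrow y+\theta(V_lx-y)$. The gain $\theta$ depends on the token's norm, so the corrections must begin several layers in advance.

**Stability.** An *$\eta$-perturbed run* of a LoRA model adds arbitrary numbers in $[-\eta,\eta]$ to the entries of every read activation $V\hat x$. The model is *$(\kappa,K)$-stable* on $\mathcal X$, where $\kappa,K\ge1$, if there are scales $0<s_1\le\dots\le s_L$ such that every $\eta$-perturbed run with $\eta\le1/(2K)$ satisfies two conditions:

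- Every token has $\rho(x)\in[s_l,\kappa s_l]$ at both normalizations of layer $l$.
- Every output token is within $K\eta$ of its unperturbed value.

Thus $\kappa$ measures dynamic range and $K$ measures sensitivity to rounding. Below, $\mathcal X$ is a compact set of sequences of bounded length, and $0<\varepsilon\le1$.

**Theorem 1.** *Let a rank-$r$ LoRA on the read matrices be $(\kappa,K)$-stable on $\mathcal X$. For every ordinary normalizer, there is a LatTE with error at most $\varepsilon$, no added attention coordinates, and width*

$$m\le1+5r\min\big\{L,\ C_0\,g(\kappa)\log(6\kappa K/\varepsilon)\big\}.$$

*Here $C_0$ is absolute, $g(\kappa)=\kappa^2$ for ReLU, and $g(\kappa)=\log(2\kappa)$ for Swish. If $\omega=0$, width $5rL$ gives exact equality on all inputs, without any stability assumption.*

If $\rho$ is replaced by a constant, the same construction is exact at width $5r+1$, at every depth. The gate and the softmax alone therefore cost only a constant factor.

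### 3.2 Application to the write matrices

A write adapter adds $UVh$ to the stream, where $h$ is the input of the write matrix. One expanded multiplication can store $z=Vh$, and later read matrices can account for the pending term $Uz$. The normalizer must account for it too. The identity

$$\|x+Uz\|^2=\|x\|^2+z^\top\pi,\qquad \pi=U^\top(2x+Uz),$$

shows how, because $z^\top\pi=\|(z+\pi)/2\|^2-\|(z-\pi)/2\|^2$ is a signed sum of squares.

Reusing these slots needs a stronger assumption. Factor each write adapter so that $U$ has orthonormal columns. Let perturbed runs also multiply each $\rho^2$ by a factor in $[1-\eta,1+\eta]$, and add a vector of norm at most $\eta s_l$ to each token after layer $l$. The model is *strongly $(\kappa,K)$-stable* if the two conditions above hold for these runs, and the write activations of layer $l$ satisfy $\|Vh\|\le\kappa s_l$ in them.

**Theorem 2.** *Consider a rank-$r$ LoRA on all seven matrices, and allow a signed normalizer.*

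*(a) A LatTE of width $9rL$ reproduces it exactly on all inputs.*

*(b) If it is strongly $(\kappa,K)$-stable on $\mathcal X$, a LatTE of width $O_\kappa(r\log(2rK/\varepsilon))$ has error at most $\varepsilon$.*

*Neither construction adds attention coordinates.*

## 4 Comparison with LoRA

The following bounds assume nothing about how the LatTE works internally. It may use unbounded weights, either head allocation, and the base stream as storage.

### 4.1 The cost of accuracy

**Theorem 3.** *Let $\phi$ be ReLU. There is an absolute $c_0>0$ with the following property. For all $r,L\ge1$, there are a frozen model with $d=O(r^3L^4)$, a compact set $\mathcal X$ of single tokens, and a rank-$r$ LoRA on the gate matrices that is $(8,1)$-stable on $\mathcal X$, such that every LatTE with error at most $\varepsilon$ has*

$$m\ge r\min\Big\{L,\ \Big\lfloor c_0\log\frac{c_0}{r\varepsilon}\Big\rfloor\Big\}.$$

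*This holds for ordinary and signed normalizers.*

Fix $\kappa\ge8$ and $K$, and let $\varepsilon r^2$ be below a small absolute constant. By Theorems 1 and 3, the worst-case width for stable read adapters with ReLU gates is

$$\Theta\big(r\min\{L,\log(1/\varepsilon)\}\big).$$

The proof also identifies what the auxiliary state must carry in this model. It linearly encodes the adapter activations of the next $\Omega(\min\{L,\log(1/\varepsilon)\})$ layers.

### 4.2 The cost of an ordinary normalizer

**Theorem 4.** *Let $\phi$ be ReLU or Swish, and let $d=3n+1$. There are a two-layer frozen model, a compact set of single tokens, and a rank-one LoRA on one down projection such that $\rho\le2$ at every normalization of the LoRA model, yet every LatTE with an ordinary normalizer and error at most $1/4$ has $m>(d-1)/960$.*

By Theorem 2(a), a signed normalizer reproduces this adapter exactly at width 18.

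### 4.3 Exact compilation of generic models

**Theorem 5.** *Let $\phi$ be Swish and $d_{\rm ff}\ge d\ge9r$. For Lebesgue-almost all frozen weights and rank-$r$ LoRA factors on the gate matrices, the following holds. Every LatTE with an ordinary normalizer that agrees with the LoRA model on a nonempty open set of single tokens has*

$$m\ge\min\{rL/2,\ d/9\}.$$

*If in addition $P=0$, or all $\omega_i>0$, then $m>d/9$.*

## 5 Conclusion

A trained LoRA adapter can be compiled into a single-path model, and normalization determines the price. Stable read adapters need $O(r)$ auxiliary dimensions per bit of accuracy, which is optimal for ReLU gates. Write adapters can require a constant fraction of the model width, but a fixed sign pattern in the normalizer removes that obstruction.

## Limitations

We do not prove the logarithmic lower bound for Swish. Theorems 3 and 4 use constructed models, and all lower bounds use real-valued inputs rather than a fixed vocabulary. They concern reproducing a function, and do not conflict with equal benchmark accuracy. The constants $\kappa$ and $K$ may be large in trained models, and $K$ may grow with depth. We work in exact arithmetic and report no experiments.

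## A Proof of Theorems

Throughout, $u=1/\rho$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Suppose one auxiliary coordinate equals 1 and $\rho\in[s,\kappa s]$. For any linear functional $\ell$ of the widened stream, $J$ added FFN units can write $\theta\,\ell(\mathbf x)$ in any fixed direction, where $\theta$ depends only on $\rho$ and $|1-\theta|\le q$. For ReLU, $J=1$ and $q=e^{-2/\kappa^2}$. For Swish, $J=\lceil\log_2\kappa\rceil+1$ and $q<1$ is absolute.*

*Proof.* Give unit $j$ the gate input $\beta_ju$, read from the constant coordinate, and the up input $u\,\ell(\mathbf x)$. Output weights $\alpha_j$ then give $\theta=\sum_j\alpha_ju\,\phi(\beta_ju)$.

For ReLU, take $\theta=2\kappa^2s^2u^2/(\kappa^2+1)$. Then $|1-\theta|\le(\kappa^2-1)/(\kappa^2+1)\le e^{-2/\kappa^2}$.

For Swish, we use a coarse version of the grid of Sah (2026). Let

$$\psi(z)=-z\phi(-z)=\frac{z^2}{1+e^z},\qquad \Psi=\sum_{j=0}^{J-1}\psi(2^jsu).$$

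One argument lies in $[1,2]$, and $0<\psi(z)\le\min\{z^2,24z^{-2}\}$ for $z>0$. Hence $c_1\le\Psi\le c_2$ for absolute positive constants. Take $\theta=2\Psi/(c_1+c_2)$. ∎

**Exact construction.** Let $\omega=0$. Give layer $l$ a slot $y_l\in\mathbb R^{5r}$, initialized to $V_lx$ by $f_{\rm in}$. Whenever a write matrix adds $Wh$ to $x$, its block $A$ adds $V_lWh$ to $y_l$. The discrepancy $e_l=y_l-V_lx$ is unchanged, so it remains zero. In each read matrix of layer $l$, the block $B$ applies $U$ to the appropriate $r$ entries of $y_l/\rho$. With $E=0$, the output equals that of LoRA.

**Reusing slots.** Put $\eta=\varepsilon/(2K)$, and let $T\ge1$ be least with $3\kappa q^T\le\eta$. Use a constant coordinate and $T$ slots, initialized exactly for layers $1,\dots,T$. Set $V_j=0$ for $j>L$. Reads and writes are as above, with two additions in FFN $l$:

1. Once it has been read, the slot of layer $l$ is relabeled as the slot of layer $l+T$.
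2. By Lemma 1, added units write $-\theta e_j$ to each slot. This multiplies each discrepancy by $1-\theta$.

We claim that $\|e_l\|_\infty\le\eta s_l$ whenever layer $l$ reads its slot. This is immediate for $l\le T$. As long as the claim holds, the base coordinates follow an $\eta$-perturbed run, so the scale bounds and Lemma 1 apply. At relabeling,

$$\|e_{l+T}\|_\infty\le\|e_l\|_\infty+2\|x\|\le3\kappa s_l .$$

FFNs $l,\dots,l+T-1$ reduce this to at most $3\kappa q^Ts_l\le\eta s_{l+T}$, which proves the claim by induction. The output error is at most $K\eta=\varepsilon/2$.

This uses $5rT+1$ stream coordinates and $5rTJ$ units per FFN. Taking the smaller of the two constructions gives the stated width.

**General $\omega\ge0$.** Store all auxiliary stream coordinates multiplied by $\delta>0$, and divide the weights that read them by $\delta$. This is equivalent to replacing $\omega$ by $\delta^2\omega$. The resulting output is jointly continuous in $\delta\ge0$ and the input. By compactness, a small $\delta$ adds at most $\varepsilon/2$ to the error. ∎

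### A.2 Proof of Theorem 2

**(a)** Let $U_j\in\mathbb R^{d\times2r}$ collect the two write factors of layer $j$. Give that layer a slot $(y_j,z_j,\pi_j)\in\mathbb R^{5r+2r+2r}$. Store $(z_j\pm\pi_j)/2$ with weights $\omega=\pm1$, and $y_j$ with weight zero. Define

$$x^*=x+\sum_jU_jz_j,\qquad e_j=(e_j^y,e_j^\pi)=\big(y_j-V_jx^*,\ \pi_j-U_j^\top(x+x^*)\big).$$

Since $\|x^*\|^2-\|x\|^2=(x^*-x)^\top(x^*+x)$, the statistic (1) is

$$1+\|x\|^2+\sum_jz_j^\top\pi_j=\rho(x^*)^2+\sum_jz_j^\top e_j^\pi. \tag{2}$$

Initialize $z_j=0$ and $e_j=0$. A write matrix of layer $l$ adds $Wh$ to $x$. Its block $A$ adds $Vh$ to the appropriate half of $z_l$, and updates every $y_j,\pi_j$ so that $e_j$ is unchanged. These updates are linear in $h$, and together they add $(W+UV)h$ to $x^*$.

A read matrix uses its block $B$ to add $\sum_jWU_jz_j/\rho$ and the term obtained from $y_l/\rho$. By (2), it outputs $(W+UV)x^*/\rho(x^*)$. Thus $x^*$ is the LoRA stream, and $f_{\rm out}$ returns it.

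**(b)** Use a constant coordinate of weight zero and $2T$ slots. During layer $l$, the slots belong to $j=l-T,\dots,l+T-1$. Factors with indices outside $1,\dots,L$ are zero.

After its reads, FFN $l$ relabels slot $l-T$ as slot $l+T$. With the new labels, $(x^*,z,e)$ is a linear coordinate system for the nonconstant part of the stream. By Lemma 1, added units can perform

$$(x^*,z,e)\mapsto\big(x^*,(1-\theta)z,(1-\theta)e\big).$$

The base units write as in (a). The width is $O(rTJ)$.

Put $\delta=q^{T-1}$ and, in layer $l$, $S=\kappa s_l$. Take $T$ large enough that $T\delta$ is below a small absolute constant. The following bounds hold inductively, for as long as $x^*$ follows a perturbed run. All implied constants are absolute.

1. We have $\|z_j\|\le3S$ always, and $\|z_j\|\le3\delta S$ for $j=l-T$ and for $j>l$. Indeed, $z_j$ enters layer $j$ with norm at most $S$ and receives two writes of norm at most $S$. It is then damped $T-1$ times before relabeling.
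2. Since $\|U_j\|\le\sqrt2$, relabeling moves $x^*$ by at most $9\delta S$. It changes each entry of the other slots' discrepancies by at most the same amount.
3. A relabeled slot starts with $\|e\|_\infty=O(TS)$. This follows from $\|x^*\|\le S$, $\|x\|=O(TS)$, and the bound $S$ on its previous discrepancy.
4. A slot sees at most $2T$ relabelings of other slots. If $j\le l$, it was initialized exactly or has been damped at least $T$ times. Hence $\|e_j\|_\infty=O(T\delta S)\le S$ for $j\le l$, and $\|e_j\|_\infty=O(TS)$ for $j>l$.

The last term of (2) is therefore $O(\sqrt r\,T^2\delta S^2)$. So $x^*$ follows an $\eta$-perturbed run, in the strong sense, with $\eta=O(\kappa^2\sqrt r\,T^2q^{T-1})$. Some $T=O_\kappa(\log(2rK/\varepsilon))$ gives $\eta\le\varepsilon/(2K)$. This closes the induction and bounds the error. ∎

### A.3 Invisible vectors

In the next two proofs, the coordinates of $\mathbb R^d$ are partitioned into *fields*. Every $W_V$ is the identity, and every $W_O$ multiplies each field by a scalar, its *gain*. On a single token, the widened attention sublayer is $\mathbf x\mapsto(I+u\mathbf N)\mathbf x$, where $\mathbf N=\mathbf W_O\mathbf W_V$.

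Fix a LatTE. Let $\mathcal S\subseteq\mathbb R^d$ be spanned by the rows of $P$, the columns of $E$, and, over all layers, the rows of $A_V,A_O,A_{\rm gate},A_{\rm up}$ and the columns of $B_V,B_O,B_{\rm down}$. Then

$$\dim\mathcal S\le M:=(7L+2)m .$$

Call $z$ *invisible* if it is supported in one field and orthogonal to $\mathcal S$. For $\mathbf z=[z;0]$ in a field of gain $\gamma$, block multiplication gives

$$\mathbf N\mathbf z=\gamma\mathbf z,\qquad \mathbf z^\top\mathbf N=\gamma\mathbf z^\top. \tag{3}$$

Likewise, a widened FFN reads or writes along $\mathbf z$ only through its frozen matrices, and $z^\top f_{\rm out}(\mathbf x)=\mathbf z^\top\mathbf x$.

**Lemma 2.** *Suppose the frozen up matrix of FFN $l$ copies a field $w$, up to a scalar, and its frozen down matrix copies the hidden activations into a field $o$. Suppose no other frozen FFN matrix involves these fields, $w$ has gain zero through layer $l$, and $o$ always has gain zero and starts at zero.*

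*Fix the rest of the input, and let $w$ range over invisible unit vectors. Then the base activations of FFN $l$ are $h=Dw+h^\circ$, with $D$ diagonal. The quantities $D$, $h^\circ$, the added activations, and the other coordinates of the incoming state do not depend on $w$.*

*If the target outputs $D^*w$ in field $o$, with $D^*$ a fixed diagonal matrix, and the error is at most $\varepsilon$, then $|D_{ii}-D^*_{ii}|\le\varepsilon$ for all but $2M$ indices.*

*Proof.* By induction using (3), the state up to FFN $l$ is $\mathbf x^\circ+[w;0]$, where $\mathbf x^\circ$ is independent of $w$ and orthogonal to all invisible vectors of that field. Thus $w$ contributes exactly 1 to each statistic. It otherwise enters only the frozen up matrix of FFN $l$. This proves the first assertion.

For an invisible unit vector $o'$ in field $o$, the output component along $o'$ is $o'^\top h$. Comparing $w$ with $-w$ gives $|o'^\top(D-D^*)w|\le\varepsilon$. Both vectors range over subspaces of codimension at most $M$. Hence $D-D^*$ is the sum of a matrix of rank at most $2M$ and one of norm at most $\varepsilon$. At most $2M$ of its singular values exceed $\varepsilon$, and it is diagonal. ∎

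We call the indices satisfying this bound *good*.

### A.4 Proof of Theorem 3

**Step 1: the model.** Let $n=45r^2L^3$. There is a data field $t$, with coordinates $t_0$ and $t_{l,j}$ for $1\le l\le L$ and $1\le j\le r$. There is also an idle field of dimension $n$. Each layer $l$ has:

- fields $v_l,p_l$ of dimension $n$;
- fields $w_l,o_l$ of dimension $(r+1)n$;
- control fields $\Gamma_{l,k',k}$ of dimension $n$, for $k'\in\{3,\dots,7\}$ and $k\in\{4,\dots,7\}$.

Put $a_{l,k}=\sqrt{k^2-9+l/L}$. Attention $l$ has gain $1$ on $v_l$, gain $k'(\sqrt L\,a_{l,k}-1)$ on $\Gamma_{l,k',k}$, gain $-k$ on $\Gamma_{l-1,k',k}$, and gain zero elsewhere.

FFN $l$ has groups $0,\dots,r$ of $n$ units each. Its up matrix copies $w_l$, and its down matrix copies into $o_l$. The frozen gate row of unit $i$ in group 0 reads $2t_0+\sqrt n\,p_{l,i}$. The other frozen gate rows are zero. For $j\ge1$, LoRA adds $t_0+t_{l,j}$ to every gate row in group $j$. This update has rank $r$, and we factor it with unit rows in $V$.

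**Step 2: the inputs.** Always $t_0=1$, and the remaining part of $t$ is zero or a standard basis vector. Set $k_0=3$ and choose $k_1,\dots,k_l\in\{4,\dots,7\}$. For each $i\le l$, place a vector of norm $L^{-1/2}$ in $\Gamma_{i,k_{i-1},k_i}$. Then add one of two tests:

- An *FFN test* places unit vectors in $p_l$ and $w_l$, with $\|p_l\|_\infty\le\sqrt{2/n}$.
- An *attention test*, for $l<L$, places a unit vector in $v_{l+1}$.

Finally, fill the idle field so that $\rho=3$. Let $\mathcal X$ consist of all these inputs.

In the LoRA model, attention $i\le l$ sees $\rho=k_{i-1}$. It erases control $i-1$ and scales control $i$ to norm $a_{i,k_i}$, which makes $\rho=k_i$. Untested FFNs output zero. An attention test therefore outputs $(1+1/k_l)v_{l+1}$ in field $v_{l+1}$. An FFN test outputs $D^*w_l$ in field $o_l$, where

$$D^*_{ii}=\begin{cases}k_l^{-2}(2+\sqrt n\,p_{l,i})&\text{in group }0,\\ k_l^{-2}(1+t_{l,j})&\text{in group }j\ge1.\end{cases} \tag{4}$$

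All these entries exceed $1/100$.

Perturbations act only through the tested FFN, whose output they change by at most $\sqrt2\eta/4$. The only later operation multiplies the last control, of norm at most $k_l$, by $1-k_l/\rho$ with $\rho\ge k_l$. This changes the output by at most the same amount again. Also $\rho\in[1,8]$ throughout. So the model is $(8,1)$-stable.

**Step 3: the LatTE dynamics.** We may assume $m<rL$, and that $\varepsilon\le1/100$ is below a small absolute constant. Otherwise the bound is trivial for small $c_0$. Then $n>5M$ and $n>2M(m+1)$.

Choose all input vectors outside $t$ to be invisible. Up to the tested sublayer, the state splits as $\mathbf y+[z;0]$, where $z$ is the sum of these vectors, rescaled according to (3). The part $\mathbf y$ starts at $f_{\rm in}(t)$ and stays orthogonal to every invisible vector outside $t$ and the fields $o_i$.

The vector $z$ affects $\mathbf y$ only through $\|z\|^2$ in the normalizer. This quantity starts at $8-\|t\|^2$, whichever controls and test were chosen. It changes only when attention rescales a control.

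Let $\mathbf y_l$ be the value of $\mathbf y$ entering FFN $l$. Let $u_l$ and $u'_l$ be the inverse normalizers at FFN $l$ and attention $l+1$. By induction, $\mathbf y_l$ depends only on $(t,k_1,\dots,k_{l-1})$, while $u_l,u'_l$ depend only on $(t,k_1,\dots,k_l)$. Because ReLU is positively homogeneous,

$$\mathbf y_{l+1}=(I+u'_l\mathbf N_{l+1})\big(\mathbf y_l+u_l^2\,\mathbf F_l(\mathbf y_l)\big), \tag{5}$$

where $\mathbf F_l$ is the widened FFN without normalization.

**Step 4: accuracy forces the normalizers.** In an attention test, the output component along $v_{l+1}$ is $1+u'_l$. Hence $|u'_l-1/k_l|\le\varepsilon$.

Next, intersect the invisible subspace of field $p_l$ with $[-1,1]^n$. A vertex of this polytope has at least $n-M$ entries equal to $\pm1$. Normalizing it gives an admissible $p$ with $\sqrt n|p_i|\ge1$ at those entries.

In the FFN tests with $\pm p$, group 0 has $D_{ii}=u_l^2(\beta_i\pm\sqrt n\,p_i)_+$, with the same $\beta_i$ for both signs. As $n-M>4M$, some index with $\sqrt n|p_i|\ge1$ is good for both tests. By (4), its ReLU is active in both. Subtracting gives

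$$|u_l^2-k_l^{-2}|\le\varepsilon. \tag{6}$$

**Step 5: accuracy forces a linear encoding.** Fix $l$ and a group $j\ge1$. Let $b_1,\dots,b_n\in\mathbb R^m$ be its rows of $B_{\rm gate}$, and let $\bar y_l$ be the auxiliary part of $\mathbf y_l$. Then $D_{ii}=u_l^2(b_i^\top\bar y_l)_+$. By (4), (6) and $u_l^2\ge1/100$, every good index satisfies

$$|b_i^\top\bar y_l-1-t_{l,j}|\le300\varepsilon.$$

The good indices may depend on the input. To remove this dependence, we use the centerpoint theorem (Rado, 1946): for any $n$ points in $\mathbb R^m$, there is a point such that every closed halfspace containing it contains at least $n/(m+1)$ of them.

Let $R_{l,j}$ be a centerpoint of the $b_i$. Since $n/(m+1)>2M$, the value $R_{l,j}^\top\bar y_l$ always lies between the values at two good indices. For every $t$ and every history,

$$|R_{l,j}^\top\bar y_l-1-t_{l,j}|\le300\varepsilon. \tag{7}$$

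**Step 6: the encoding was present earlier.** Fix $t,k_1,\dots,k_{l-1}$ and vary $k=k_l$ over its four values. By Step 4, the four vectors $(1,u'_l,u_l^2,u'_lu_l^2)$ are within $O(\varepsilon)$ of the rows $(1,k^{-1},k^{-2},k^{-3})$ of an invertible Vandermonde matrix. Some combination of them therefore equals $(1,0,0,0)$. Its coefficients satisfy $\sum_k\lambda_k=1$ and $\sum_k|\lambda_k|\le\Lambda$, for an absolute $\Lambda\ge1$. By (5),

$$\mathbf y_l=\sum_k\lambda_k\,\mathbf y_{l+1}(k).$$

Applying this identity repeatedly to (7) gives, for all $l,j,t$,

$$|R_{l,j}^\top\bar y_1(t)-1-t_{l,j}|\le300\Lambda^{l-1}\varepsilon .$$

Let $T=\min\{L,\lfloor c_0\log(c_0/(r\varepsilon))\rfloor\}\ge1$. Let $t^0$ be the data vector whose remaining part is zero, and let $t^{l',j'}$ be the one with $t_{l',j'}=1$. Consider the $rT\times rT$ matrix

$$\Big[R_{l,j}^\top\big(\bar y_1(t^{l',j'})-\bar y_1(t^0)\big)\Big]_{l,l'\le T}.$$

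It has rank at most $m$, and is entrywise within $600\Lambda^T\varepsilon$ of the identity. If $c_0<1/600$ and $c_0\log(2\Lambda)\le1$, then $600rT\Lambda^T\varepsilon<1$. The matrix is then strictly diagonally dominant, so $m\ge rT$. ∎

### A.5 Proof of Theorem 4

Use fields $p,w,o$ of dimension $n$ and one further coordinate $e$. The inputs have $p\in\{\pm n^{-1/2}\}^n$, $\|w\|=1$ and zeros elsewhere, so $\rho=\sqrt3$.

Attention 1 has gain zero. FFN 1 reads $\sqrt{3n}\,p$ in its gate and $\sqrt3\,w$ in its up matrix, so that $h_i=\phi(\sqrt n\,p_i)w_i$. Its down matrix adds $h$ to $o$ and $20\sum_ih_i$ to $e$. Attention 2 has gain 1 on $w$ and zero elsewhere. FFN 2 is zero.

The LoRA update cancels the row that writes to $e$, and has rank one. In the LoRA model, attention 2 sees $\rho^2=3+\|h\|^2\le4$. It then multiplies $w$ by $1+1/\rho$.

To keep $\rho\le2$ at the last normalization as well, we change the gain on $w$ from $1$ to $-1$. The LoRA output component along $w$ is then $1-1/\rho\le1/2$, and $\rho\le2$ at all four normalizations. This is the model of the theorem.

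Suppose a LatTE has error at most $1/4$ and $M=16m\le n/20$. Fix $p$ and take $w$ invisible. Its output component along $w$ is $1-u$, where $u$ is its inverse normalizer at attention 2. Hence $u\ge1/4$. Because $\omega\ge0$, this forces $|e|\le4$ at that point.

By Lemma 2, the value of $e$ there is $20\sum_iD_{ii}w_i$ plus a term independent of $w$. Comparing $w$ and $-w$ gives $|\sum_iD_{ii}w_i|\le1/5$ for every invisible unit $w$. So the diagonal of $D$ is within Euclidean distance $1/5$ of some $s\in\mathcal S_w$, the projection of $\mathcal S$ onto field $w$. Lemma 2 now gives

$$|s_i-\phi(\sqrt n\,p_i)|\le\tfrac15+\tfrac14<\tfrac12$$

for all but $2M$ indices.

For both activations, $\phi(1)-\phi(-1)=1$, and the midpoint $\tau=(\phi(1)+\phi(-1))/2$ is nonzero. Thus $s_i-\tau$ has the sign of $p_i$ outside $2M$ indices. A small perturbation of $s$ within $\mathcal S_w$ preserves this and avoids all the hyperplanes $s_i=\tau$.

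These hyperplanes cut $\mathcal S_w$ into at most $\sum_{j\le M}\binom nj$ regions. All $2^n$ sign patterns of $p$ occur, so with $H_2$ the binary entropy,

$$2^n\le\sum_{j\le M}\binom nj\cdot\sum_{j\le2M}\binom nj\le2^{(H_2(1/20)+H_2(1/10))n}<2^{0.76n}.$$

This contradiction shows that $m>n/320=(d-1)/960$. ∎

### A.6 Proof of Theorem 5

Index the base FFN units of all layers by $i$. Write $g_i^0$ for a frozen gate row and $g_i=g_i^0+U_iV^{(l)}$ for its adapted version, where $U_i$ is the corresponding row of the LoRA factor. The following conditions hold almost everywhere:

- The $g_i$ are nonzero and pairwise nonparallel.
- Any at most $d$ frozen gate rows are independent, as are any at most $d$ rows of the $V^{(l)}$.
- Any $r$ rows of each gate factor $U$ are independent.
- All up rows, and the first entries of all down columns, are nonzero.

Assume $m\le d/9$.

**Step 1: large inputs remove the depth.** Both models are real analytic on $\mathbb R^d$, so they agree everywhere. Take the input $\lambda\xi$ with $\xi\ne0$ and $\lambda\to\infty$. By induction, every LatTE state is $\lambda[\xi;P\xi]+O(1)$. Every normalized state therefore tends to $[\xi;P\xi]/\nu$, where

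$$\nu^2=\xi^\top\Omega\xi,\qquad\Omega=I+P^\top\mathrm{diag}(\omega)P .$$

Equality of the terms of order $\lambda$ gives $EP=0$. The remaining terms converge, and their limits agree.

Write $\phi(z)=z/2+\chi(z^2)$, where $\chi(z^2)=(z/2)\tanh(z/2)$. The function $\chi$ is meromorphic, with poles exactly at $-\pi^2k^2$ for odd $k\ge1$. Take the first output coordinate of the limit and its odd part in $\xi$. This gives $H^*(\xi)/\|\xi\|=H(\xi)/\nu$, where

$$H^*=\ell_0^*(\xi)+\sum_i\ell_i^*(\xi)\,\chi\Big(\frac{(g_i\xi)^2}{\xi^\top\xi}\Big),\qquad H=\ell_0(\xi)+\sum_j\ell_j(\xi)\,\chi\Big(\frac{(\tilde g_j\xi)^2}{\xi^\top\Omega\xi}\Big).$$

All the $\ell$'s are linear, and $\ell_i^*\ne0$ for every unit $i$. The index $j$ ranges over the base units, for which $\tilde g_j\in g_j^0+\mathrm{row}(P)$, and over at most $Lm$ added units.

**Step 2: poles identify the gates.** The identity $H^{*2}\,\xi^\top\Omega\xi=H^2\,\xi^\top\xi$ extends meromorphically to the connected set of $\xi\in\mathbb C^d$ where both quadratic forms are nonzero.

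The quadrics with matrices $g_i^\top g_i+\pi^2k^2I$ are irreducible, because $d\ge3$. They are also pairwise distinct. Fix $i$. For all but at most one odd $k$, a generic point of the corresponding quadric lies in our domain, and exactly one term of $H^*$ has a pole there. So $H$ has a pole there too.

An irreducible complex quadric is not a countable union of proper subvarieties. It follows that $g_i^\top g_i+\pi^2k^2I$ is proportional to some $\tilde g_j^\top\tilde g_j+\pi^2k'^2\Omega$. Two values of $k$ share the same $j$, which we call $\sigma(i)$. Therefore

$$\mathrm{span}\{g_i^\top g_i,\ I\}=\mathrm{span}\{\tilde g_{\sigma(i)}^\top\tilde g_{\sigma(i)},\ \Omega\}. \tag{8}$$

The only rank-one matrices on the left are multiples of $g_i^\top g_i$. Hence $g_i=\mu_i\tilde g_{\sigma(i)}$ with $\mu_i\neq0$, and $\sigma$ is injective.

Applying (8) to two nonparallel rows shows that $\Omega$ is a multiple of $I$. Since $m<d$, this gives

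$$P^\top\mathrm{diag}(\omega)P=0. \tag{9}$$

**Step 3: counting.** In at least $L/2$ layers, at most $2m$ units are matched by $\sigma$ to added units. Fix such a layer $l$, and put $Y=\mathrm{row}(P)+\mathrm{row}(V^{(l)})$. Then $\dim Y\le m+r$.

Every other unit $i$ of this layer satisfies $g_i^0-\mu_ig^0_{\sigma(i)}\in Y$. Call it *irregular* if $(\sigma(i),\mu_i)\ne(i,1)$, in which case this vector is nonzero.

Each set $\{i,\sigma(i)\}$ meets at most two others. If more than $3(m+r)$ units were irregular, we could choose $m+r+1$ of them with disjoint sets. They involve at most $2(m+r+1)\le d$ frozen rows, so they would give $m+r+1$ independent vectors in $Y$. This is impossible.

Thus at least $d_{\rm ff}-2m-3(m+r)\ge r$ units of the layer have $g_i=\tilde g_i$, and hence $U_iV^{(l)}\in\mathrm{row}(P)$. Any $r$ rows $U_i$ are independent, so $\mathrm{row}(V^{(l)})\subseteq\mathrm{row}(P)$.

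This holds for at least $L/2$ layers, so $m\ge\mathrm{rank}\,P\ge\min\{d,rL/2\}$. As $m<d$, we obtain $m\ge rL/2$.

In particular, $P\ne0$. By (9), some $\omega_i$ is then zero. So if $P=0$ or all $\omega_i>0$, the assumption $m\le d/9$ must fail. ∎
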